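# Exact Minimax Approximation Ratios for Instrumental Variable Treatment Regimes without a Compliance Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under imperfect compliance and no unmeasured common effect modifier, weighting by the inverse compliance score identifies the best treatment regime in a restricted class. At the population level, this regime is never worse than the intention-to-treat (ITT) regime. We determine how much of this advantage can be guaranteed from data when neither compliance nor the treatment effect is modelled. We consider censored survival outcomes with known assignment and censoring probabilities, $N$ covariate strata, $n\le N$ subjects, and $m$ additional covariate records. The compliance score lies in a known finite union of closed intervals that excludes zero. For a class of bounded VC dimension containing the constant rules, we find the smallest factor $c\ge1$ by which any procedure can approximate the best loss in the class, up to a uniformly vanishing term. For scores in $[\delta_0,1]$ it equals $\{(1+r^k)/(1-r^k)\}^2$, where $r=(1-\sqrt{\delta_0})/(1+\sqrt{\delta_0})$ and $k$ is determined explicitly by the growth of $(n,m,N)$. Without additional records, ITT is exactly minimax unless $n\gg N/\log N$, in which case the factor drops to one. With a known covariate law, the factor instead falls in steps, starting at $n\asymp\sqrt N$. We also treat scores of unknown sign and certain growing classes.

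*Key words and phrases:* Approximation ratio, imperfect compliance, instrumental variable, intention-to-treat, minimax lower bound, optimal treatment regimes, survival data.

## 1. Introduction

Treatment regimes are usually chosen from a simple class, such as linear rules or small trees, and the optimal treatment regime (OTR) need not belong to it. Gains in some subgroups must then be traded against losses in others. Imperfect compliance distorts this trade, because an intention-to-treat (ITT) analysis multiplies the effect in each subgroup by its compliance score $\delta(x)$. Cui et al. (preprint) remove the distortion for censored survival data by using assignment as an instrumental variable (IV) and dividing by $\delta(x)$. Their Proposition 1 shows that the population IV regime is at least as good as the population ITT regime, for every class. Their implementation estimates $\delta$ by logistic regression. This article asks how far the comparison can be carried without such a model.

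The identification strategy comes from Wang and Tchetgen Tchetgen (2018), Cui and Tchetgen Tchetgen (2021) and Qiu et al. (2021). For a class of VC dimension $v$, Kitagawa and Tetenov (2018) obtained regret of order $\sqrt{v/n}$ with known weights. Athey and Wager (2021) obtained this order in IV problems whose nuisance functions can be estimated well. Robins and Ritov (1997) showed that adjustment for continuous covariates can be impossible, uniformly, when the nuisance functions are unrestricted. The closest work to ours is Zeng et al. (2024), on average treatment effects under unconfoundedness with $N$ strata. They proved a lower bound of order $N/(n\log n)$ on the error and showed that knowledge of the covariate law can help. These results leave open what can be guaranteed for a regime when its value cannot be estimated consistently.

We answer this question through the approximation ratio, which compares the loss of a learned regime with the best loss in the class. The criterion has been studied in density estimation (Bousquet et al., 2019) and off-policy evaluation (Amortila et al., 2023). We compute the minimax ratio exactly, assuming known assignment and censoring probabilities and a known range for $\delta$ that excludes zero. The lower bound covers all procedures, including those that randomize or leave the class. It is attained by a sequence of estimators that begins with ITT, when $\delta>0$, and approaches the population IV regime.

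Table 1 illustrates the result for linear rules in a fixed dimension when the covariate law is known. If that law is unknown and only the trial is available, the first column applies for every $\alpha<1$. Thus the covariate law, which carries no information about compliance or effects, can decide whether recording the treatment taken improves the guarantee.

**Table 1:** Minimax ratios when $n\asymp N^\alpha$ and the covariate law is known.

| $\alpha$ | $(0,\frac12]$ | $(\frac12,\frac23]$ | $(\frac23,\frac34]$ | $(\frac34,\frac45]$ | $(\frac45,\frac56]$ | $(\frac56,\frac67]$ |
|---|---|---|---|---|---|---|
| $\delta\ge 1/4$ | 4 (ITT) | 1.563 | 1.160 | 1.051 | 1.017 | 1.006 |
| $\lvert\delta\rvert\ge 1/4$ | $\infty$ | 16 | 16 | 4.516 | 4.516 | 2.406 |

Several of our tools are borrowed. Polynomial approximation, moment matching and the scale $N/\log N$ are central to estimation on large alphabets (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2019). Thresholds of the form $N^{1-1/k}$ appear in Raskhodnikova et al. (2009) and Kong and Valiant (2018). Our U-statistics are related to those of Robins et al. (2008), and our weights for rare strata to the smoothed estimators of Orlitsky et al. (2016). To our knowledge, the exact ratios, the minimaxity of ITT, and the joint thresholds in $(n,m,N,v)$ are new.

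Section 2 gives the framework and the estimators. Section 3 shows that they cannot be improved, Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 OTR and the approximation ratio

Let $X$ be the covariates, $Z\in\{\pm1\}$ the assignment, $A\in\{\pm1\}$ the treatment taken, and $U$ an unmeasured confounder. Let $T_a\in[0,1]$ be the potential survival time under treatment $a$, restricted to a study of unit length, and let $T=T_A$. With censoring time $C$, we observe $O=(X,Z,A,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=\mathbb 1(T\le C)$. Define
$$
\tau(x)=\mathbb E(T_1-T_{-1}\mid X=x),\qquad \delta(x)=\Pr(A=1\mid Z=1,X=x)-\Pr(A=1\mid Z=-1,X=x).
$$
Write $\tilde\tau(X,U)$ and $\tilde\delta(X,U)$ for the same contrasts given $(X,U)$.

**Assumption 1.** *(IV model)* $Z$ affects survival only through $A$. Moreover, $T_a\perp\!\!\!\perp(Z,A)\mid X,U$; $Z\perp\!\!\!\perp U\mid X$; $C\perp\!\!\!\perp(T,U)\mid X,A,Z$; and $\mathrm{Cov}(\tilde\delta,\tilde\tau\mid X)=0$.

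**Assumption 2.** *(Known design)* The functions $\Pr(Z\mid X)$ and $G(t\mid X,A,Z)=\Pr(C\ge t\mid X,A,Z)$, $t\le1$, are known and at least $b_0$, for a fixed $b_0\in(0,1/2]$.

**Assumption 3.** *(Compliance range)* $\delta(X)\in\mathcal K$, where $\mathcal K\subset[-1,1]\setminus\{0\}$ is a fixed, known, finite union of nondegenerate closed intervals.

Unless stated otherwise, $X$ takes values in a set of $N$ points, called strata, with arbitrary probabilities $p_x$. We observe $n$ independent copies of $O$ and $m$ further independent copies of $X$, for example from a census. The value $m=\infty$ means that the law of $X$ is known. We let $n\to\infty$, with $N\ge n$ and $m$ depending on $n$. A problem with fewer strata is a submodel of the problem with $N=n$.

Set
$$
W=\frac{Z\Delta Y}{G(Y\mid X,A,Z)\Pr(Z\mid X)},\qquad D=\frac{ZA}{2\Pr(Z\mid X)}.
$$
Both variables are bounded. The censoring weight gives $\mathbb E(\Delta Y/G\mid T,X,A,Z)=T$, and the effect of $Z$ on the mean of $T$ given $X$ is $\mathbb E(\tilde\delta\tilde\tau\mid X)$. Hence
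$$
\mathbb E(W\mid X)=\delta(X)\tau(X),\qquad \mathbb E(D\mid X)=\delta(X). \tag{2.1}
$$

A regime $d$ maps covariates to $\{\pm1\}$ and has value $V(d)=\mathbb E\,T_{d(X)}$. Its loss relative to the OTR $d^*=\operatorname{sign}\tau$ is
$$
L(d)=V(d^*)-V(d)=\mathbb E\big[|\tau(X)|\,\mathbb 1\{d(X)\ne d^*(X)\}\big].
$$
A stochastic regime that treats with probability $q(x)$ has loss $\mathbb E\{q\tau_-+(1-q)\tau_+\}$, where $\tau_\pm=\max(\pm\tau,0)$.

Let $\mathcal D$ be a class of VC dimension at most $v\ge1$, and let $\tilde d$ minimize $L$ over $\mathcal D$. This is the population IV regime of Cui et al.

**Definition 1.** A number $c\ge1$ is *attainable* if some sequence of procedures $\hat d$ satisfies
$$
\limsup_{n\to\infty}\ \sup_P\ \big\{\mathbb E_PL(\hat d)-c\,L(\tilde d)\big\}\le0,
$$
where $P$ ranges over all laws satisfying Assumptions 1–3. A procedure may be randomized and may return any stochastic regime. The *minimax ratio* $\kappa^*$ is the infimum of the attainable numbers, with $\inf\emptyset=\infty$.

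Attaining $c=1$ means matching the value of the population IV regime uniformly.

### 2.2 Polynomial compliance weights

Suppose $0<w_-\le w(x)\le w_+$, and suppose $d$ maximizes $\Phi(d)=\mathbb E(w\tau d)$ over $\mathcal D$ to within $2\Xi$. Since
$$
\mathbb E\{w|\tau|\mathbb 1(d\ne d^*)\}=\{\mathbb E(w|\tau|)-\Phi(d)\}/2,
$$
we have
$$
w_-L(d)\le w_+L(\tilde d)+\Xi. \tag{2.2}
$$
ITT uses $w=\delta$, while the population IV regime uses $w=1$. We interpolate between them by polynomials in $\delta$. Define
$$
e_k=\min\Big\{\max_{y\in\mathcal K}|R(y)|:\ \deg R\le k,\ R(0)=1\Big\},\qquad \kappa_k=\frac{1+e_k}{1-e_k}\in(1,\infty].
$$
The choice $R(y)=(1-y^2)^{\lfloor k/2\rfloor}$ shows that $\kappa_k<\infty$ for $k\ge2$ and that $\kappa_k\to1$. We put $\kappa_\infty=1$.

Let $R_k$ be a minimizer and write $1-R_k(y)=\sum_{l=1}^k\beta_ly^l$. Consider the kernel
$$
\psi(O_1,\ldots,O_k)=W_1\sum_{l=1}^k\beta_l\prod_{i=2}^lD_i.
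$$
For $k$ independent subjects from stratum $x$, (2.1) shows that its mean is $w(x)\tau(x)$, where
$$
w(x)=1-R_k\{\delta(x)\}\in[1-e_k,\,1+e_k].
$$

For $k=1$, let $\hat d_1$ maximize $n^{-1}\sum_i\beta_1W_id(X_i)$ over $\mathcal D$. When $\mathcal K\subset(0,1]$, this is the empirical ITT regime.

### 2.3 Learning from sparsely replicated strata

For $k\ge2$, the expected number of $k$-tuples in stratum $x$ is proportional to $p_x^k$, whereas the criterion needs the weight $p_x$. We correct this with $k-1$ independent estimates of $1/p_x$. They must have small bias even when a stratum is unlikely to appear in the data at all.

Define
$$
\Lambda_k=\frac{n^k}{vN^{k-1}},\qquad \nu=\frac n4,\qquad s=\frac{\min(n+m,N)}{4k},\qquad t=\frac{\log\Lambda_k}{2k}.
$$
With $\mathcal L_j$ the $j$th Laguerre polynomial, let
$$
\omega(i)=\frac{1-2^{-i-1}\mathcal L_{i+1}(t)}{i+1},\qquad i=0,1,\ldots.
$$

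From the first half of the trial, take a main sample of Poisson$(\nu)$ size. Pool the covariates of the second half with the $m$ additional records, simulating the latter if $m=\infty$. From this pool, take $k-1$ disjoint batches of Poisson$(s)$ size. All sizes are drawn independently. If the data run out, return any rule in $\mathcal D$.

Let $N_{jx}$ be the count of stratum $x$ in batch $j$. Define
$$
\hat g(x)=\Big\{\nu^{-k}\sum\psi(O_{i_1},\ldots,O_{i_k})\Big\}\prod_{j=1}^{k-1}s\,\omega(N_{jx}),\qquad 
\hat d_k\in\arg\max_{d\in\mathcal D}\sum_x\hat g(x)d(x). \tag{2.3}
$$
The inner sum runs over ordered $k$-tuples of distinct main-sample subjects in stratum $x$.

**Theorem 1.** *Under Assumptions 1–3, there is a constant $K$ depending only on $(k,\mathcal K,b_0)$ with the following properties. If $\kappa_1<\infty$, then for any covariate law, discrete or not,*
$$
\mathbb EL(\hat d_1)\le\kappa_1L(\tilde d)+K\sqrt{v/n}.
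$$
*If $k\ge2$ and $\Lambda_k\ge2$, then*
$$
\mathbb EL(\hat d_k)\le\kappa_kL(\tilde d)+K\left\{\frac{N}{\min(n+m,N)\log\Lambda_k}\right\}^{1/4}.
$$

For nondiscrete covariates we assume the usual measurability of $\mathcal D$ and read $L(\tilde d)$ as an infimum.

## 3. A Comparison with All Procedures and the Role of the Decision Class

The estimators above use only the variables $W$ and $D$, and they stay within $\mathcal D$. We now show that nothing is lost by these restrictions, provided the class satisfies one condition.

**Assumption 4.** *(Decision class)* We have $v/n\to0$. For a fixed $v_0$, there are $B\ge v/v_0$ disjoint blocks of $\lfloor(N-1)/B\rfloor$ strata each, such that every assignment of one treatment to each block agrees with some rule in $\mathcal D$.

**Remark 1.** If $v$ is bounded, Assumption 4 holds with $B=1$ whenever $\mathcal D$ contains the two constant rules. This covers linear rules and trees of fixed depth in a fixed dimension. For growing $v=o(n)$, it holds with $B=v$ for rules with at most $v-1$ sign changes along an ordered covariate.

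Call order $1$ *available*, and call order $j\ge2$ available if
$$
\Lambda_j\to\infty\qquad\text{and}\qquad\frac{(n+m)\log\Lambda_j}{N}\to\infty. \tag{3.1}
$$
The first condition asks for enough $j$-tuples sharing a stratum. The second asks for enough covariate data to weight them. Since $n\le N$, every order below an available order is available.

**Theorem 2.** *Under Assumptions 1–4, let $k\in\{1,2,\ldots,\infty\}$ be the supremum of the available orders. Then*
$$
\kappa^*=\kappa_k.
$$
*If this number is finite, it is attained by a procedure with values in $\mathcal D$.*

The theorem covers every sequence $(n,m,N)$ with $N\ge n$, including sequences at the thresholds. Its main special cases are as follows.

**Corollary 1.** *Under Assumptions 1–3, let $v$ be bounded and let $\mathcal D$ contain the constant rules.*

*(a) The value of the population IV regime can be matched uniformly if and only if $\log n/\log N\to1$ and $(n+m)\log N/N\to\infty$.*

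*(b) If $m=0$, then $\kappa^*=1$ when $n\log N/N\to\infty$, and $\kappa^*=\kappa_1$ otherwise.*

*(c) If $m=\infty$, $n/N^{1-1/k}\to\infty$ and $n=O(N^{1-1/(k+1)})$, then $\kappa^*=\kappa_k$.*

*(d) If $X$ is instead known to be uniform on a cube, and $\delta$ and $\tau$ are subject to no smoothness condition, then $\kappa^*=\kappa_1$.*

When $\mathcal K\subset(0,1]$, the conclusion $\kappa^*=\kappa_1$ says that ITT is exactly minimax. This is consistent with Proposition 1 of Cui et al., which compares population targets. It shows that, in these cases, a better guaranteed ratio requires information beyond the identifying assumptions.

In the other direction, estimating $\delta$ is not necessary. If $N/\log N\ll n\ll N$ and the strata are equally likely, almost all strata are empty and $\delta$ cannot be estimated consistently. By part (b), the value of the population IV regime is still matched.

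## 4. Examples

**Case 1** (An encouraging instrument). Let $\mathcal K=[\delta_0,1]$. The extremal property of the Chebyshev polynomial $\mathsf T_k$ gives $e_k=1/\mathsf T_k\{(1+\delta_0)/(1-\delta_0)\}$. Therefore
$$
\kappa_k=\left(\frac{1+r^k}{1-r^k}\right)^2,\qquad r=\frac{1-\sqrt{\delta_0}}{1+\sqrt{\delta_0}}. \tag{4.1}
$$
ITT has ratio $1/\delta_0$. Pairs of subjects reduce it to $(1+\delta_0)^2/(4\delta_0)$.

**Case 2** (Possible anticonformity). Cui et al. stress that assignment may discourage treatment in some strata. Let $\mathcal K=\{y:\delta_0\le|y|\le1\}$. Averaging $R(y)$ and $R(-y)$ shows that $R_k$ can be taken even. Hence $\kappa_1=\infty$, and for $k\ge2$ formula (4.1) holds with $(k,\delta_0)$ replaced by $(\lfloor k/2\rfloor,\delta_0^2)$. No finite guarantee exists until pairs are available, and triples add nothing to pairs.

**Case 3** (A misspecified compliance model). Return to Case 1, and suppose one divides by a working score $\delta^\dagger\in[\delta_0,1]$. Then $w=\delta/\delta^\dagger$, and (2.2) gives the population ratio $\delta_0^{-2}$. This bound cannot be improved.

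To see this, let $\mathcal D$ consist of the constant rules. Take two groups of equal size and fit one compliance score to each. In the first group, a fraction $f$ has $(\delta,\tau)=(\delta_0,y)$ and the rest have $(1,0)$. In the second, a fraction $f$ has $(1,-y')$ and the rest have $(\delta_0,0)$. As $f\to0$, the fitted scores tend to $1$ and $\delta_0$. If $0<y'<y<y'/\delta_0^2$, the weighted criterion therefore treats nobody for small $f$, and its ratio is $y/y'$. The worst-case ratio of this plug-in rule is thus the square of that of ITT.

## 5. Discussion

We have found the best ratio that can be guaranteed for IV treatment regimes without models for compliance or effects. Under our assumptions, the data enter the answer only through one integer, the largest available order.

The result has several limitations. First, it concerns the worst case. The least favourable effects do not vanish with $n$, but they become small as the target ratio approaches $\kappa_k$. A good compliance model can do much better at a particular law. Second, the upper bound needs known assignment and censoring probabilities, as in a randomized trial with administrative censoring. Third, (2.3) uses exact value maximization rather than a convex surrogate, and the remainder in Theorem 1 can decay slowly. We have not optimized that remainder or studied finite-sample performance.

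## Supplementary Material

### S1. Proof of Theorem 1

We use three standard facts.

1. For $t,z\ge0$,
$$
\sum_{j\ge0}\mathcal L_j(t)z^j/j!=e^zJ_0(2\sqrt{tz}),\qquad|\mathcal L_j(t)|\le e^{t/2},\qquad|J_0(z)|\le\min(1,z^{-1/2}),
$$
where $J_0$ is the Bessel function (Szegő, 1975, Chapters 5 and 7).

2. If $H$ is Poisson$(\lambda)$, then $\operatorname{Var}f(H)\le\lambda\,\mathbb E\{f(H+1)-f(H)\}^2$. This is the Poisson Poincaré inequality.

3. If $\xi_i$ are independent centred variables and $x_i$ are fixed points, then
$$
\mathbb E\sup_{d\in\mathcal D}\Big|\sum_i\xi_id(x_i)\Big|\le K_0\Big(v\sum_i\mathbb E\xi_i^2\Big)^{1/2} \tag{S1}
$$
for a universal $K_0$. This follows by symmetrizing, conditioning on the $\xi_i$, and applying the entropy integral with the VC covering bound (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

**Lemma 1.** *Let $H$ be Poisson$(\lambda)$, with $\lambda,t>0$. Then*
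$$
|\lambda\,\mathbb E\omega(H)-1|\le\min\{1,(2t\lambda)^{-1/4}\},\qquad
\mathbb E\omega(H)^2\le8e^t\min(1,\lambda^{-2}),\qquad
\operatorname{Var}\{\lambda\omega(H)\}\le14e^t/\lambda.
$$

*Proof.* Since $\mathcal L_0=1$, shifting the index gives
$$
\lambda\,\mathbb E\omega(H)=\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}\{1-2^{-j}\mathcal L_j(t)\}=1-e^{-\lambda/2}J_0(\sqrt{2t\lambda}).
$$
This proves the first bound. The same shift gives $\mathbb E\{(H+1)\cdots(H+j)\}^{-1}\le\lambda^{-j}$, so $\mathbb E(H+1)^{-2}\le\min(1,2\lambda^{-2})$. The second bound follows because $|\omega(i)|\le2e^{t/2}/(i+1)$.

By the Poincaré inequality,
$$
\operatorname{Var}\frac{\lambda}{H+1}\le\lambda^3\,\mathbb E\frac1{(H+1)^2(H+2)^2}\le\frac6\lambda.
$$
The remaining part of $\lambda\omega(H)$ has second moment at most
$$
\lambda^2e^t\,\mathbb E4^{-H-1}=\lambda^2e^{t-3\lambda/4}/4\le e^t/\lambda.
$$
The variance of the sum is at most twice the sum of these two bounds. ∎

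In the rest of this section, $\lesssim$ hides constants depending only on $(k,\mathcal K,b_0)$.

For $k=1$, the empirical criterion is unbiased for $\Phi(d)$ and has bounded summands. The argument behind (S1), conditionally on the sample, bounds its expected uniform error by a constant times $\sqrt{v/n}$. Now apply (2.2).

Let $k\ge2$. The data run out with probability exponentially small in $n$. Since $L\le1$ and $\Lambda_k\le n$, this event is absorbed in the stated remainder, and we may assume an unlimited supply. By Poisson splitting, the $\hat g(x)$ are independent. Fix a stratum with $p=p_x>0$. Write $\hat g(x)=FI$, where $F$ is the factor in braces in (2.3) and $I$ is the product. These two factors are independent.

*Bias.* The expected number of ordered $j$-tuples of distinct main-sample subjects in the stratum is $(\nu p)^j$. Hence $\mathbb EF=p^kw(x)\tau(x)$. Lemma 1 with $\lambda=sp$ gives
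$$
|\mathbb E\hat g(x)-p\,w(x)\tau(x)|\lesssim p\,(tsp)^{-1/4}.
$$
Since $\sum_xp_x^{3/4}\le N^{1/4}$, the total absolute bias is $\lesssim\{N/(ts)\}^{1/4}$.

*Variance.* In $\mathbb EF^2$, pairs of disjoint tuples contribute exactly $(\mathbb EF)^2$. Pairs sharing $j\ge1$ subjects contribute $\lesssim\nu^{-2k}(\nu p)^{2k-j}$. Therefore
$$
\operatorname{Var}F\lesssim p^k/n^k+p^{2k-1}/n.
$$
For independent copies $\zeta_1,\ldots,\zeta_{k-1}$ of a variable $\zeta$,
$$
\operatorname{Var}\prod_j\zeta_j\le(k-1)(\mathbb E\zeta^2)^{k-2}\operatorname{Var}\zeta.
$$
Together with Lemma 1 and $s\le N$, this yields
$$
\mathbb EI^2\lesssim e^{kt}\min(N,1/p)^{2k-2},\qquad\operatorname{Var}(p^{k-1}I)\lesssim e^{kt}/(sp).
$$
It follows that
$$
\operatorname{Var}\hat g(x)=\operatorname{Var}(F)\,\mathbb EI^2+(\mathbb EF)^2\operatorname{Var}I\lesssim p\,e^{kt}\Big(\frac{N^{k-1}}{n^k}+\frac1n+\frac1s\Big).
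$$
Because $n\le N$, $s\ge n/(4k)$ and $e^{kt}=\Lambda_k^{1/2}$, we obtain $v\sum_x\operatorname{Var}\hat g(x)\lesssim\Lambda_k^{-1/2}$.

*Conclusion.* Let $\Xi=\sup_{d\in\mathcal D}|\sum_x\hat g(x)d(x)-\Phi(d)|$. By (S1),
$$
\mathbb E\,\Xi\lesssim\Lambda_k^{-1/4}+\{N/(ts)\}^{1/4}\lesssim\{N/(ts)\}^{1/4}.
$$
The rule $\hat d_k$ maximizes $\Phi$ to within $2\Xi$, so (2.2) completes the proof. ∎

### S2. Three constructions for the lower bound

Write $[y]$ for the unit mass at $y$, and $\mu f$ for $\int f\,d\mu$. Call a pair $(\delta,\tau)$ *admissible* if $\delta\in\mathcal K\cap(-1,1)$ and $|\tau|\le(1-|\delta|)/4$.

The first lemma chooses the confounding so that one subject reveals $\tau$ only through the product $\delta\tau$.

**Lemma 2.** *Every admissible pair is realized by a within-stratum law satisfying Assumptions 1–3, with a fair coin $Z$, no censoring, and $T=1/2+\xi/4$ for a sign $\xi$, such that*
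$$
\Pr(Z=z,A=a,\xi=y)=\tfrac18(1+az\,\delta+2yz\,\delta\tau). \tag{S2}
$$

*Proof.* Independently of $Z$, let $U$ equal $0$ with probability $|\delta|$, and each of $\pm1$ with probability $(1-|\delta|)/2$. Set $A=Z\operatorname{sign}\delta$ if $U=0$, and $A=U$ otherwise. Then $\Pr(A=a\mid Z=z)=(1+az\delta)/2$.

Let $T_a=1/2+\xi_a/4$, where the signs $\xi_a$ are independent of $Z$ given $U$ and
$$
\mathbb E(\xi_a\mid U)=2\tau\{a-U/(1-|\delta|)\}\in[-1,1].
$$
The conditional effect equals $\tau$ for every $U$, so Assumption 1 holds. Adding the contributions of $U=0$ and $U=a$ gives
$$
\mathbb E\{\xi\,\mathbb 1(A=a)\mid Z=z\}=(a|\delta|\tau+z\delta\tau)-a|\delta|\tau=z\delta\tau.
$$
This proves (S2). ∎

The second lemma gives two populations that $k$ subjects from one stratum cannot distinguish. No stratum is harmed in the first. In the second, harm outweighs benefit by a factor close to $\kappa_k$.

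**Lemma 3.** *Let $1\le c<\kappa_k$. There are finitely supported probability laws $\mu_0,\mu_1$ on admissible pairs such that:*

*(i) they agree on all polynomials in $(\delta,\delta\tau)$ of total degree at most $k$;*

*(ii) $\mu_1\tau_-=0<\mu_1\tau_+$;*

*(iii) $\mu_0\tau_->c\,\mu_0\tau_+$.*

*Proof.* For a finite set $\mathcal F$, define $e_k(\mathcal F)$ as $e_k$ with $\mathcal F$ in place of $\mathcal K$. Take increasing finite subsets of $\mathcal K\cap(-1,1)$, each with more than $k$ points, whose union is dense in $\mathcal K$. Their minimizing polynomials are bounded by one on the first set, so they have a convergent subsequence. Its limit shows that $e_k(\mathcal F)\uparrow e_k$. We can therefore fix $\mathcal F=\{\delta_i\}$ such that $e'=e_k(\mathcal F)>0$ satisfies $1+e'>c(1-e')$.

The number $e'$ is the distance in $\ell_\infty(\mathcal F)$ from the constant $1$ to the span of $\delta,\ldots,\delta^k$. By duality, there are real numbers $\alpha_i$ with
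$$
\sum_i|\alpha_i|=1,\qquad\sum_i\alpha_i=-e',\qquad\sum_i\alpha_i\delta_i^j=0\quad(1\le j\le k). \tag{S3}
$$
Thus $\sum_i(\alpha_i)_-=(1+e')/2>c(1-e')/2=c\sum_i(\alpha_i)_+$.

Fix distinct $y_1,\ldots,y_k$ in $(0,\min_i(1-|\delta_i|)/4]$. For small $h>0$, put $h'=1-kh^{3/2}$. For each $i$, solve the nonsingular Vandermonde system
$$
\sum_{l=1}^kz_{il}y_l=0,\qquad\sum_{l=1}^kz_{il}y_l^j=h'(h\alpha_i)^j\quad(2\le j\le k).
$$
The solution satisfies $z_{il}=O(h^2)$.

Under both laws, let $\delta$ be uniform on $\mathcal F$. Given $\delta=\delta_i$, specify $\tau$ as follows.

- Under $\mu_0$, put mass $h^{3/2}$ at each $y_l$ and mass $h'$ at $h\alpha_i$.
- Under $\mu_1$, put mass $h^{3/2}+z_{il}$ at each $y_l$ and the remaining mass at zero.

For small $h$ these are probability laws on admissible pairs, and (ii) holds.

The conditional moments of $\tau$ of orders $0,2,\ldots,k$ agree, and the conditional means differ by $h'h\alpha_i$. This difference affects only the monomials $\delta^j\cdot\delta\tau$ with $0\le j\le k-1$, where it cancels by (S3). This proves (i).

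Finally, $\mu_0\tau_\pm=h\sum_i(\alpha_i)_\pm/|\mathcal F|+O(h^{3/2})$, which gives (iii) for small $h$. ∎

The third lemma lets a few larger strata mask the information in tuples of more than $k$ subjects.

**Lemma 4.** *Let $M\ge2$, let $\ell\ge1$ be an integer, and put $M'=M(1+\ell^2)$. There is a finitely supported signed measure $\sigma$ on $[M,M']$ with*
$$
\int u^{k+1+j}\,d\sigma=1\quad(0\le j\le\ell),\qquad\int u\,d|\sigma|\le4/M,\qquad\|\sigma\|\le4/M^2.
$$

*Proof.* Let $u_0,\ldots,u_\ell$ be the extreme points of the degree-$\ell$ Chebyshev polynomial rescaled to $[M,M']$, and let $Q_i$ be the Lagrange basis at these points. Put
$$
\sigma=\sum_iQ_i(1)\,u_i^{-k-1}[u_i].
$$
Interpolation gives the moment identities. Since $1<M$, the signs of $Q_i(1)$ alternate. Hence
$$
\sum_i|Q_i(1)|=\mathsf T_\ell\Big\{1+\frac{2(M-1)}{M\ell^2}\Big\}\le\cosh2<4,
$$
where we used $\operatorname{arcosh}(1+y)\le\sqrt{2y}$. Both bounds follow because $k\ge1$ and $u_i\ge M$. ∎

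### S3. Proof of Theorem 2

For finite $k$, Theorem 1 shows that $\kappa_k$ is attained whenever it is finite. If $k=\infty$, then for each fixed $j\ge2$,
$$
\sup_P\{\mathbb EL(\hat d_j)-L(\tilde d)\}\le\kappa_j-1+o(1).
$$
Letting $j$ grow sufficiently slowly attains $1$.

For the lower bound, let $k<\infty$ and suppose that some $c\in[1,\kappa_k)$ is attainable. Write $\Lambda=\Lambda_{k+1}$. Order $k+1$ is unavailable, so along a subsequence one of the following holds for a constant $K_1$:

- **(I)** $\Lambda\le K_1$;
- **(II)** $\Lambda\to\infty$ and $(n+m)\ell/N\le K_1$, where $\ell=\lceil\log\Lambda\rceil$.

In both cases $n/N\to0$; in case (I) this follows from $(n/N)^k=\Lambda v/n$. Let $N_0$ be the number of strata in the blocks of Assumption 4. Since $B\le v=o(N)$, eventually $N/2\le N_0\le N-1$.

**Step 1: The prior.** Take $\mu_0,\mu_1$ from Lemma 3. Choose $\pi\in(0,1)$ such that
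$$
(1-\pi)\mu_1\tau_+=\pi(\mu_0\tau_--\mu_0\tau_+)=:g\in(0,1].
$$
Put $\eta=\pi(\mu_0\tau_--c\,\mu_0\tau_+)>0$, and fix $M\ge2$ with $4(c+1)/M\le\eta/3$. Let $\sigma=0$ in case (I). In case (II), take $\sigma=\sigma_+-\sigma_-$ from Lemma 4. For $\theta\in\{0,1\}$, define a probability law for $(u,\delta,\tau)$ by
$$
\Pi_\theta=\frac{([1]+\sigma_-)\otimes\mu_\theta+\sigma_+\otimes\mu_{1-\theta}}{1+\|\sigma\|}.
$$
With $\rho=[1]-\sigma$, we have
$$
\Pi_1-\Pi_0=\frac{\rho\otimes(\mu_1-\mu_0)}{1+\|\sigma\|}. \tag{S4}
$$

Give the blocks independent labels $\theta$, with $\Pr(\theta=0)=\pi$. Each stratum $x$ in a block independently draws $(u_x,\delta_x,\tau_x)$ from $\Pi_\theta$. It receives mass $\varepsilon u_x/N_0$ and the law of Lemma 2. Here $\varepsilon\in(0,1)$ is a constant chosen in Step 4.

One stratum outside the blocks receives mass $1$ and a fixed admissible pair with $\tau=0$. All other strata receive mass zero. The covariate law is obtained by dividing by the total mass $S$. Note that $S\ge1$ and $\mathbb ES\le4$.

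**Step 2: A Poisson experiment.** In each stratum, observe a Poisson number of subjects with mean $2n$ times its mass. In case (II), also observe a Poisson number of covariate records with mean $2(n+m)$ times its mass. In case (I) the covariate law is nonrandom, so we reveal it, and any additional records can be simulated.

For a stratum in a block, the two means are $\lambda_1u_x$ and $\lambda_2u_x$, where
$$
\lambda_1\le4\varepsilon n/N,\qquad\lambda_2\le4\varepsilon(n+m)/N,
$$
and $\lambda_2=0$ in case (I).

Since $S\ge1$, there are at least $n$ subjects and $m$ records with probability $1-o(1)$, uniformly. Given their totals and in random order, these are independent samples from the normalized law. We can therefore run the assumed procedure on them, returning an arbitrary regime if there are too few. Its output $\hat q$ satisfies $\mathbb E_PL(\hat q)\le cL(\tilde d)+o(1)$ uniformly. Multiplying by $S/\varepsilon$ and averaging over the prior gives
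$$
\varepsilon^{-1}\mathbb E\{SL(\hat q)\}\le c\,\varepsilon^{-1}\mathbb E\{SL(\tilde d)\}+o(1). \tag{S5}
$$

**Step 3: The procedure must distinguish the labels.** By Assumption 4, some rule in $\mathcal D$ treats exactly those blocks with $\theta=1$. Strata with $u_x=1$ contribute at most $\pi\mu_0\tau_+$ to its expected scaled loss, and the others contribute at most $\int u\,d|\sigma|$. Thus
$$
\varepsilon^{-1}\mathbb E\{SL(\tilde d)\}\le\pi\mu_0\tau_++4/M. \tag{S6}
$$

Fix a stratum $x$ in a block with label $\theta$, and put $q_\theta=\mathbb E\{\hat q(x)\mid\theta\}$. Consider the event that $u_x=1$ and no subject is observed in $x$. Given $\theta$, its complement has probability at most $\|\sigma\|+\lambda_1\le4/M+o(1)$. Given this event, the labels and the data, the pair $(\delta_x,\tau_x)$ has law $\mu_\theta$. Therefore
$$
\mathbb E\big[u_x\{\hat q(x)(\tau_x)_-+(1-\hat q(x))(\tau_x)_+\}\,\big|\,\theta\big]\ge q_\theta\,\mu_\theta\tau_-+(1-q_\theta)\mu_\theta\tau_+-4/M-o(1).
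$$
By the choice of $\pi$, the first two terms on the right average over $\theta$ to $\pi\mu_0\tau_--g(q_1-q_0)$.

Let $\mathrm{TV}$ be the total variation distance between the laws of one block's data under its two labels. The other data are independent of this block, so $|q_1-q_0|\le\mathrm{TV}$. Averaging over $x$ gives
$$
\varepsilon^{-1}\mathbb E\{SL(\hat q)\}\ge\pi\mu_0\tau_--\mathrm{TV}-4/M-o(1).
$$
Combining this with (S5) and (S6), we obtain
$$
\mathrm{TV}\ge2\eta/3-o(1). \tag{S7}
$$

**Step 4: The labels cannot be distinguished that well.** The data in one stratum consist of a number $i$ of covariate records and a list of $j$ subjects. By (S2), the probability of a given list, given $j$, is a polynomial of degree at most $j$ in $(\delta,\delta\tau)$. Its integral against $\mu_1-\mu_0$ vanishes when $j\le k$. For larger $j$, the absolute values of these integrals sum over all lists to at most two.

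Put $\lambda=\lambda_1+\lambda_2$. By (S4), the total variation distance for one stratum is at most
$$
\sum_{j>k}\sum_{i\ge0}\frac{\lambda_1^j\lambda_2^i}{j!\,i!}\left|\int e^{-\lambda u}u^{i+j}\,d\rho(u)\right|. \tag{S8}
$$
A block consists of $N_0/B$ strata, independent given its label, so $\mathrm{TV}$ is at most $N_0/B$ times (S8). Moreover,
$$
(N_0/B)\lambda_1^{k+1}\le v_0(4\varepsilon)^{k+1}\Lambda. \tag{S9}
$$

In case (I), (S8) equals $\Pr\{\mathrm{Poisson}(\lambda_1)>k\}\le\lambda_1^{k+1}$. Choose $\varepsilon$ with $v_0(4\varepsilon)^{k+1}K_1\le\eta/3$. Then $\mathrm{TV}\le\eta/3$, contradicting (S7).

In case (II), expand $e^{-\lambda u}$ in its power series. By Lemma 4, $\rho$ annihilates $u^{k+1+l}$ for $0\le l\le\ell$. Also, $\|\rho\|\le2$ and $\rho$ is supported on $[1,M']$. Use $j!\ge(j-k-1)!$ and collect the terms of degree $k+1+l$ by the multinomial theorem. This bounds (S8) by
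$$
2(\lambda_1M')^{k+1}\sum_{l>\ell}\frac{(2\lambda M')^l}{l!}.
$$
We have $\lambda\le8\varepsilon K_1/\ell$ and $M'\le2M\ell^2$, so $2\lambda M'\le32\varepsilon K_1M\ell$. Choose $\varepsilon$ with $32\varepsilon K_1M\le e^{-3}$. Since $l!\ge(l/e)^l$, the last sum is at most $\sum_{l>\ell}e^{-2l}\le e^{-2\ell}$. By (S9) and $\Lambda\le e^\ell$,
$$
\mathrm{TV}=O(\ell^{2k+2}e^{-\ell})\to0.
$$
This again contradicts (S7), and the theorem follows. ∎

### S4. Proof of Corollary 1

(a) Since $\kappa_k>1$ for finite $k$, the ratio $1$ is attainable exactly when all orders are available. If $\Lambda_j\to\infty$ for every $j$, then $\liminf\log n/\log N\ge1-1/j$ for every $j$, so $\log n/\log N\to1$. Conversely, this limit implies $\log\Lambda_j\sim\log N$ for each fixed $j$. The second condition in (3.1) then becomes $(n+m)\log N/N\to\infty$.

(b) If $n\log N/N\to\infty$, then $\log n/\log N\to1$ and part (a) applies. Otherwise order $2$ is unavailable, because $\Lambda_2\le N$.

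(c) When $m=\infty$, order $j$ is available exactly when $n/N^{1-1/j}\to\infty$.

(d) The upper bound is the first part of Theorem 1. For the lower bound, use case (I) of Section S3 with $k=1$, $N=n^2$, and the class of the two constant rules. The stratum probabilities in that construction are nonrandom. Partition the cube into cells with these probabilities, and replace each stratum label by a uniform point in its cell. The covariates are then uniform on the cube.

Any regime on the cube, averaged over cells, is a stochastic regime on the strata with the same loss. A procedure attaining $c<\kappa_1$ against $\mathcal D$ would therefore attain it against the constant rules on the laws of Section S3. Steps 2–4 show that this is impossible. ∎

## References

Amortila, P., N. Jiang, and C. Szepesvári (2023). The optimal approximation factors in misspecified off-policy value function estimation. *International Conference on Machine Learning*.

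Athey, S. and S. Wager (2021). Policy learning with observational data. *Econometrica 89*(1), 133–161.

Bousquet, O., D. Kane, and S. Moran (2019). The optimal approximation factor in density estimation. *Conference on Learning Theory*.

Cui, Y., J. Guo, W. Li, F. Tanser, and D. Xiang (preprint). Learning optimal treatment regimes with survival data under imperfect compliance: An instrumental variable approach. *Statistica Sinica*, doi:10.5705/ss.202024.0420.

Cui, Y. and E. Tchetgen Tchetgen (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *Journal of the American Statistical Association 116*(533), 162–173.

Jiao, J., K. Venkat, Y. Han, and T. Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory 61*(5), 2835–2885.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica 86*(2), 591–616.

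Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems 31*.

Orlitsky, A., A. T. Suresh, and Y. Wu (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences 113*(47), 13283–13288.

Qiu, H., M. Carone, E. Sadikova, M. Petukhova, R. C. Kessler, and A. Luedtke (2021). Optimal individualized decision rules using instrumental variable methods. *Journal of the American Statistical Association 116*(533), 174–191.

Raskhodnikova, S., D. Ron, A. Shpilka, and A. Smith (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing 39*(3), 813–842.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421.

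Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine 16*(3), 285–319.

Szegő, G. (1975). *Orthogonal Polynomials* (4th ed.). American Mathematical Society.

Valiant, G. and P. Valiant (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *ACM Symposium on Theory of Computing*, 685–694.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L. and E. Tchetgen Tchetgen (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society: Series B 80*(3), 531–550.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics 47*(2), 857–883.

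Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. *arXiv:2405.00118*.
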